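# A multilevel method of nearly linear complexity for $p$-Laplacian two-obstacle problems with $|1/p-1/2|<1/d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the two-obstacle problem of the $p$-Laplacian in $\mathbf R^d$, $p\neq2$, the global multigrid estimates of [L. Badea, *Multigrid methods for variational inequalities*] decay only like a power of the iteration count. When $p<d$, their constants also grow exponentially with the number of levels. We construct a randomized multilevel method which converges linearly from every feasible point, at a mesh-independent rate, down to any prescribed energy error $\varepsilon$. For linear finite elements on a quasi-uniform mesh with $N$ nodes it needs $O(N\log^C(M/\varepsilon))$ operations in exact arithmetic, where $M$ bounds $N$ and the data. The result holds if $|1/p-1/2|<1/d$, that is, for every $1<p<\infty$ in the plane and for $6/5<p<6$ in three dimensions. The load and the obstacles are arbitrary, and the gradient of the solution may vanish anywhere. The coarse problems represent the nonlinear energy of a subdomain by logarithmically many linear Schur complements, one for each value which this energy may take, up to a factor two.

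**Keywords:** variational inequalities, non-quadratic minimization, $p$-Laplacian, multilevel methods, substructuring, computational complexity

**AMS subject classification:** 65N55, 65K15, 65N30, 65Y20

## 1 Introduction

Monotone multigrid methods for obstacle problems go back to Mandel [21] and Kornhuber [17], and are surveyed by Gräser and Kornhuber in [15]. Global convergence rates for non-quadratic functionals were obtained by Tai and Xu [24] without constraints, by Tai [23] for constraint decompositions, and by Badea [3], [4] for V-cycles with two obstacles. For the $p$-Laplacian with $p\ne2$, the bounds of [3] decay algebraically, and their constants are exponential in the number of levels when $p<d$. For quadratic functionals, the sharp mesh dependence of these methods has recently been determined by Park [22].

The difficulty for $p\neq2$ is that the linearized problem has the coefficient $|\nabla u|^{p-2}$, whose contrast and geometry are not known in advance. Lee and Park [19] prove asymptotic linear convergence of a Schwarz method, with constants which depend on the solution. The relaxed Kačanov iterations of [11], [5] come with algebraic global rates. The methods of Loisel [20] and of Adil, Kyng, Peng and Sachdeva [2] reach high accuracy, but their bounds on the number of linear systems are powers of $N$.

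The best complexity bounds come from graph algorithms. Quadratic one-obstacle problems on a graph with $m$ edges are solved in nearly linear time by Chen, Peng and Wang [8]. For general sums of convex edge energies, the algorithm of [7] takes time $m^{1+o(1)}$, where the factor $m^{o(1)}$ exceeds every power of $\log m$. For linear costs, nested dissection inside an interior point method [13] gives nearly linear time on planar graphs, and the exponent $7/6$ on graphs with the separators of a three-dimensional mesh.

We prove that the finite element two-obstacle problem for the $p$-Laplacian, on a quasi-uniform mesh, can be solved to energy error $\varepsilon$ with $O(N\log^C(M/\varepsilon))$ operations, where $M$ bounds $N$ and the data, provided that

$$\Big|\frac1p-\frac12\Big|<\frac1d. \tag{1.1}$$

In three dimensions this range includes the exponents $4/3$ and $4$ of glacier flow. We assume no sign of the load, no regularity of the obstacles, no nondegeneracy of the solution and no acuteness of the mesh. To our knowledge, no bound of this kind was available in three dimensions for any $p\ne2$, even without obstacles. In the plane, the techniques of [13] may offer a different route.

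The method rests on a comparison of two exponents. Merging $H^d$ subdomains into one and eliminating the interior unknowns divides the size of the problem by about $H$. We show that the problem before merging is solved by about $H^{d|1/p-1/2|}$ problems after merging. Under (1.1), the cost of the recursion is therefore a convergent geometric series. The new ingredient is a sparse representation of the nonlinear Schur complement which belongs to the same class of energies as the original problem.

Several tools are borrowed. Iterative refinement in the natural quasi-norm [6], [10] is used as in [2], and was made recursive in [18]. The acceleration is the contracting proximal method of Doikov and Nesterov [12]; related rates in $\ell_p$ geometry are given in [1]. The linear algebra is that of [16] and [14].

Our result is a complexity theorem. The algorithm is randomized and is not the standard V-cycle. We count exact real operations, including powers, exponentials and logarithms. The exponent $C$ is large, and our bound for it blows up at the ends of the range (1.1).

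The paper is organized as follows. Section 2 gives an abstract accelerated algorithm and proves its convergence under one assumption. In Section 3 we verify this assumption by substructuring and obtain the multilevel method. Section 4 treats the obstacles and the finite element problem, and contains the main result, Theorem 4.1. The Appendix, Section 5, derives the facts on linear problems which we use.

## 2 Abstract convergence results

We fix $r\ge2$. Below, $C$ denotes a generic constant depending only on $r$. The integer parameter $L$ is always assumed to exceed a constant depending only on $r$.

A function $\varphi(t)=\int_0^t s\,\nu(s)\,ds$ is called *admissible* if $\nu$ is continuous, positive on $(0,\infty)$ and nondecreasing, and $\nu(s)/s^{r-2}$ is nonincreasing. Then

$$s^2\varphi(t)\le\varphi(st)\le s^r\varphi(t)\quad (s\ge1),\qquad \tfrac1r t^2\nu(t)\le\varphi(t)\le\tfrac12t^2\nu(t). \tag{2.1}$$

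Our algorithms use only positive multiples of $t^2$, $t^r$ and

$$\chi(t)=\int_0^t s\min(1,s^{r-2})\,ds,\qquad \tfrac1r\min(t^2,t^r)\le\chi(t)\le\min(t^2,t^r).$$

These functions have explicit inverses.

Let $\mathcal E$ be a set of at most $2^{L/2}$ *edges*, partitioned into *blocks* $Q$. An *energy* on $\mathbf R^{\mathcal E}$ is a finite sum

$$E(x)=\sum_i\varphi_i(|x|_i),\qquad |x|_i^2=\sum_{e}c_{ie}x_e^2,\quad c_{ie}\ge0, \tag{2.2}$$

in which the $\varphi_i$ are admissible, each term involves the edges of one block only, and each edge occurs in some term. The sum of the terms of block $Q$ is denoted by $E_Q$. The *size* of $E$ is the number of nonzero $c_{ie}$. An energy is even, strictly convex and continuously differentiable, and it satisfies the first pair of inequalities in (2.1).

Given a subspace $X\subset\mathbf R^{\mathcal E}$ and a vector $b$, we consider the problem

$$x^*\in X:\quad f(x^*)=\min_{x\in X}f(x),\qquad f(x)=E(x)-\langle b,x\rangle. \tag{2.3}$$

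A *reduction* for (2.3) takes $x_0\in X$ and a positive number $\Delta\ge f(x_0)-f(x^*)$, and returns $x\in X$ with $f(x)-f(x^*)\le\Delta/2$.

For a differentiable function $E$ we write $D_E(x;y)=E(x+y)-E(x)-\langle E'(x),y\rangle$. For an energy we also write $q_E(x;y)=\sum_i\nu_i(|x|_i)|y|_i^2$. The following is a standard quasi-norm estimate, cf. [10].

**Lemma 2.1.** *There is $c_0\ge1$, depending only on $r$, such that every energy satisfies*

$$c_0^{-1}D_E(x;y)\le q_E(x;y)+E(y)\le c_0D_E(x;y). \tag{2.4}$$

*In particular, $D_E(x;sy)\le c_0^2s^2D_E(x;y)$ for $0\le s\le1$.*

*Proof.* It suffices to consider one term. We have $0\le t\nu'(t)\le(r-2)\nu(t)$ almost everywhere. Hence the second derivative of $s\mapsto\varphi(|x+sy|)$ lies between $\nu(|x+sy|)|y|^2$ and $r-1$ times this number.

On $[0,1]$ we have $|x+sy|\le|x|+|y|$. Also $|x+sy|\ge(|x|+|y|)/6$ on $[0,1/4]$ if $|x|\ge|y|/2$, and on $[3/4,1]$ otherwise. By Taylor's formula, $D_E(x;y)$ is comparable with $\nu(|x|+|y|)|y|^2$, and therefore with $(\nu(|x|)+\nu(|y|))|y|^2$. We conclude by (2.1). □

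We now describe the energy of a block by a family of Euclidean norms. Let $\tau_L>0$ and $\tau_k=2^{k-L}\tau_L$, $k=0,\ldots,L$. We define

$$\|x\|_{Q,k}^2=\sum_{i\text{ in }Q}\frac{|x|_i^2}{\varphi_i^{-1}(\tau_k)^2},\qquad \Psi(y_0,\ldots,y_L)=\tau_0y_0^2+\sum_{k=1}^{L-1}\tau_k\chi(y_k)+\tau_Ly_L^r. \tag{2.5}$$

The $k$-th norm is adapted to those $x$ whose block energy is about $\tau_k$.

**Lemma 2.2.** *Let $Q$ have at most $I$ terms, and put $\lambda=\sqrt2\,I^{1/2-1/r}$ and $y_k=\|x\|_{Q,k}$. Then*

$$E_Q(x)\le\tau_k\max(y_k^2,y_k^r), \tag{2.6}$$

$$y_k^2\le\lambda^2\max(e_k,e_k^{2/r}),\qquad\text{where } e_k=E_Q(x)/\tau_k, \tag{2.7}$$

$$2^{-1/2}y_k\le y_{k+1}\le y_k. \tag{2.8}$$

*If $E_Q(x)\le\tau_L$, then*

$$\Psi(y_0/\lambda,\ldots,y_L/\lambda)\le(L+1)E_Q(x)+\tau_0. \tag{2.9}$$

*Finally, every nonnegative sequence with property (2.8) satisfies*

$$\min_k\tau_k\max(y_k^2,y_k^r)\le C\,\Psi(y_0,\ldots,y_L). \tag{2.10}$$

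*Proof.* Fix $k$ and write $t_i=|x|_i/\varphi_i^{-1}(\tau_k)$ and $a_i=\varphi_i(|x|_i)/\tau_k$. By (2.1),

$$\min(t_i^2,t_i^r)\le a_i\le\max(t_i^2,t_i^r).$$

Since $t_i\le y_k$, the upper bound gives $a_i\le t_i^2\max(1,y_k^{r-2})$, and (2.6) follows. The lower bound gives $t_i^2\le a_i+a_i^{2/r}$. By Hölder's inequality, $y_k^2\le e_k+I^{1-2/r}e_k^{2/r}$, which implies (2.7). Inequality (2.8) holds because $\varphi_i^{-1}(\tau)\le\varphi_i^{-1}(2\tau)\le\sqrt2\varphi_i^{-1}(\tau)$.

By (2.7), the first summand on the left of (2.9) is at most $E_Q(x)+\tau_0$, and each middle summand is at most $E_Q(x)$. So is the last one, because $e_L\le1$.

To prove (2.10), take $k=0$ if $y_0\le1$ and $k=L$ if $y_L\ge1$. Otherwise there is $k\ge1$ with $2^{-1/2}\le y_k<1$, and the $k$-th summand of $\Psi$ is at least $\tau_k/C$. □

The number of terms in $\Psi$ is $L+1$, however large $I$ is. We shall reduce problem (2.3) to problems with this few terms per block, about which we make the following assumption.

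**Assumption 2.1.** *There are $\kappa\ge1$ and a procedure with the following property. Its input consists of an energy $G$ with at most $L+2$ terms in each block, a vector $b$, and a positive number*

$$\Delta\ge\mathcal G:=\max_{x\in X}\big(\langle b,x\rangle-G(x)\big).$$

*It returns $x\in X$ whose gain $\langle b,x\rangle-G(x)$ is nonnegative, and is at least $\Delta/\kappa$ if $\mathcal G\ge\Delta/L^2$.*

Let $E$ have at most $I\le2^L$ terms in each block, and let $\lambda$ be as in Lemma 2.2. Given $x_0$ and $\Delta$, we take $\tau_L=c_0\Delta$ and introduce the energy

$$B(x)=\sum_Q\Psi\big(\|x\|_{Q,0}/\lambda,\ldots,\|x\|_{Q,L}/\lambda\big).$$

From (2.6), (2.10) and (2.9) we get

$$E(x/\lambda)\le CB(x)\ \text{ for all }x,\qquad B(x)\le(L+2)\tau_L\ \text{ if }E(x)\le\tau_L. \tag{2.11}$$

**Algorithm 2.1.** *Put $\theta=1/\lambda$, $A_t=(1-\theta)^{-t}$ and $z_0=x_0$. Let $t_*$ be the least integer with $A_{t_*}\ge16c_0^2L$. For $t=0,\ldots,t_*-1$:*

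- *find $z_{t+1}\in X$ which minimizes over $X$, up to an error $\Delta/t_*^2$ in value, the function*

$$\Phi_t(z)=A_{t+1}f\big((1-\theta)x_t+\theta z\big)+D_B(z_t-x_0;\,z-z_t);$$

- *put $x_{t+1}=(1-\theta)x_t+\theta z_{t+1}$.*

*Return $x_{t_*}$.*

**Theorem 2.1.** *Algorithm 2.1 is a reduction for problem (2.3). Under Assumption 2.1, it can be carried out with at most*

$$C\kappa L^2\,I^{1/2-1/r}$$

*calls of the procedure. The other operations number at most $CL$ times the size of $E$ per call.*

*Proof.* We write $\operatorname{gap}(x)=f(x)-f(x^*)=D_E(x^*;x-x^*)$ for $x\in X$. Since $\theta\le2^{-1/2}$, we have $A_{t_*}\le CL$ and $t_*\le C\lambda\log L$.

*Step 1.* We first prove the error estimate. Let

$$d_t=D_B(z_t-x_0;\,x^*-z_t),\qquad V_t=A_t\operatorname{gap}(x_t)+d_t.$$

By (2.4), $E(x^*-x_0)\le c_0\Delta=\tau_L$. Hence (2.11) gives $V_0\le(1+c_0(L+2))\Delta$.

Put $y=x^*-z_{t+1}$ and $D=D_{\Phi_t}(z_{t+1};y)$, so that $D\ge d_{t+1}$. The approximate optimality of $z_{t+1}$ and Lemma 2.1 give, for $0<s\le1$,

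$$-\Delta/t_*^2\le s\langle\Phi_t'(z_{t+1}),y\rangle+c_0^2s^2D.$$

With $s=1/(2c_0^2t_*)$ we obtain

$$\Phi_t(x^*)-\Phi_t(z_{t+1})=\langle\Phi_t'(z_{t+1}),y\rangle+D\ge\Big(1-\frac1{2t_*}\Big)d_{t+1}-\frac{2c_0^2\Delta}{t_*}.$$

On the other hand, $\Phi_t(z_{t+1})\ge A_{t+1}f(x_{t+1})$, and by convexity

$$\Phi_t(x^*)\le A_tf(x_t)+(A_{t+1}-A_t)f(x^*)+d_t.$$

Therefore $(1-\frac1{2t_*})V_{t+1}\le V_t+2c_0^2\Delta/t_*$, and

$$V_t\le2(V_0+2c_0^2\Delta)\le8c_0^2L\Delta,\qquad 0\le t\le t_*. \tag{2.12}$$

In particular, $\operatorname{gap}(x_{t_*})\le\Delta/2$.

*Step 2.* We bound the initial error of each subproblem. By (2.4), $\operatorname{gap}(x)$ is comparable with the value at $x-x^*$ of the energy $q_E(x^*;\cdot)+E$. For $t\ge1$,

$$z_t-x^*=\lambda(x_t-x^*)-(\lambda-1)(x_{t-1}-x^*).$$

Convexity, (2.1) and (2.12) now give $\operatorname{gap}(z_t)\le C\lambda^rL\Delta$, which also holds for $t=0$. Consequently,

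$$\Phi_t(z_t)-\min_X\Phi_t\le A_{t+1}\operatorname{gap}\big((1-\theta)x_t+\theta z_t\big)\le C\lambda^rL^2\Delta.$$

As $\log\lambda\le CL$, this bound has to be halved at most $CL$ times to reach $\Delta/t_*^2$.

*Step 3.* We show that one halving takes $\lceil\kappa\rceil$ calls. Let $z\in X$ have error $\epsilon=\Phi_t(z)-\min_X\Phi_t\le\Delta'$. By (2.4), $D_{\Phi_t}(z;y)$ is comparable with $q(y)+A_{t+1}E(\theta y)+B(y)$, where

$$q(y)=A_{t+1}\theta^2q_E\big((1-\theta)x_t+\theta z;\,y\big)+q_B(z-x_0;\,y).$$

The quadratic form $q$ is diagonal, so it counts as a single term in each block. By (2.11), $A_{t+1}E(\theta y)\le CLB(y)$. Thus a known multiple $G$ of $q+B$, which has at most $L+2$ terms per block, satisfies

$$\frac{G(y)}{C_1L}\le D_{\Phi_t}(z;y)\le G(y),$$

with $C_1$ depending only on $r$.

We call the procedure with $G$, $-\Phi_t'(z)$ and $\Delta'$, and add its output to $z$. The upper inequality shows that $\mathcal G\le\epsilon$, and that $\Phi_t$ decreases at least by the gain. Testing $\mathcal G$ with $1/(C_1L)$ times the exact correction, and using (2.1), we get $\mathcal G\ge\epsilon/(C_1L)$.

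As long as $\epsilon>\Delta'/2$, we therefore have $\mathcal G\ge\Delta'/L^2$, and the call decreases $\Phi_t$ by at least $\Delta'/\kappa$. No call increases $\Phi_t$. After $\lceil\kappa\rceil$ calls the error is at most $\Delta'/2$. The total number of calls is at most $C\kappa Lt_*$. □

## 3 Multilevel substructuring methods

From now on, $\mathcal E$ is the edge set of an oriented multigraph $\Gamma$. For a function $v$ on the vertices, $\delta v$ denotes the vector of its differences along the edges. The *divergence* of an edge vector $x$ is $\delta^Tx$. The subspace $X$ is either the *cut space* $\{\delta v\}$ or its orthogonal complement, the *cycle space* $\{x:\delta^Tx=0\}$. The first case will serve for $p\ge2$, and the second, by duality, for $p<2$.

Let $\Gamma_Q$ be the subgraph formed by block $Q$. Let $S_Q$ be the set of its *terminals*, the vertices which also meet an edge of another block. An *extension* of a vector $t\in\mathbf R^{S_Q}$ is

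- in the cut case, a vector $\delta v$ on $\Gamma_Q$ with $v=t$ on $S_Q$;
- in the cycle case, a vector on $\Gamma_Q$ whose divergence is $t$ on $S_Q$ and zero elsewhere.

The extensions of $0$ form a subspace $X_Q^0$ of $X$. Given a norm, the *trace norm* $[t]$ is the least norm of an extension of $t$, and is $+\infty$ if there is no extension.

We need three facts about linear problems. They are derived in the Appendix from published results.

**Lemma 3.1.** *Let $\|\cdot\|$ be a diagonal Euclidean norm on the edges of $Q$, with dual norm $\|\cdot\|_*$. Each of the following can be computed with $|Q|L^C$ operations and failure probability at most $2^{-L}$:*

*(a) for $t$ with $[t]<\infty$, an extension of norm at most $2[t]$;*

*(b) for given $b$, vectors $\rho$ and $z\in X_Q^0$ such that $b-\rho\perp X_Q^0$, $\|z\|\le1$ and $\langle b,z\rangle\ge\|\rho\|_*/2$;*

*(c) a graph on $S_Q$ with at most $CL|S_Q|$ edges and a diagonal norm, whose trace norm lies between $[t]/2$ and $2[t]$ for every $t$.*

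Until Theorem 3.1 we assume that these computations succeed.

Let $G$, $b$ and $\Delta$ be as in Assumption 2.1. We form the norms $\|\cdot\|_{Q,k}$ of (2.5) for the energy $G$, with $\tau_L=\Delta$. Lemma 2.2 now holds with $\lambda\le L$.

For each $Q$ and $k$, Lemma 3.1(c) gives a graph $\hat\Gamma_{Q,k}$ on $S_Q$. Let $\hat\Gamma_Q$ be the union of these graphs over $k$, with all edges kept distinct, and let $\hat\Gamma$ be the union of the $\hat\Gamma_Q$. Let $\hat X$ be the cut or cycle space of $\hat\Gamma$, of the same kind as $X$. If $\hat y_k$ denotes the norm of the part of $\hat x$ on $\hat\Gamma_{Q,k}$, we define the coarse energy $\hat G=\sum_Q\hat G_Q$ by

$$\hat G_Q(\hat x)=\begin{cases}\Psi(\hat y_0,\ldots,\hat y_L)&\text{in the cut case},\\[2pt] \sum_{k=0}^L\tau_k(\hat y_k^2+\hat y_k^r)&\text{in the cycle case}.\end{cases} \tag{3.1}$$

This is again of the form (2.2). Each $Q$ contributes at most $2L+2$ terms, of total size at most $CL^2|S_Q|$.

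We say that $x\in X$ and $\hat x\in\hat X$ *match* if, for every $Q$, their restrictions to $\Gamma_Q$ and $\hat\Gamma_Q$ are extensions of a common vector $t_Q$.

**Lemma 3.2.** *There is $P=L^C$ with the following properties.*

*(i) For every $\hat x\in\hat X$ we can compute, with $|\mathcal E|L^C$ operations, a matching $x\in X$ such that $G(x)\le P\hat G(\hat x)$.*

*(ii) Every $x\in X$ with $G(x)\le\Delta$ has a matching $\hat x\in\hat X$ such that $\hat G(\hat x)\le P\Delta$.*

*Proof.* Consider first the cut case. In (i), write $\hat x=\delta\hat v$, and let $t_Q$ be the restriction of $\hat v$ to $S_Q$. The trace norms $[t_Q]_k$ belonging to $\|\cdot\|_{Q,k}$ inherit property (2.8). We compute an extension by Lemma 3.1(a) for each $k$, and keep the one of least energy. These extensions together form a vector $x\in X$. By (2.6), (2.10) and Lemma 3.1(c),

$$G_Q(x)\le C\min_k\tau_k\max([t_Q]_k^2,[t_Q]_k^r)\le C\Psi([t_Q]_0,\ldots,[t_Q]_L)\le C\hat G_Q(\hat x).$$

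In (ii), write $x=\delta v$ and take $\hat x=\delta v$ on $\hat\Gamma$. Then $\hat y_k\le2\|x\|_{Q,k}$, and (2.9) gives

$$\hat G_Q(\hat x)\le(2L)^r\big((L+1)G_Q(x)+\tau_0\big).$$

Now consider the cycle case. In (i), let $x^{(k)}$ be the extension, given by Lemma 3.1(a) for the $k$-th norm, of the divergence of $\hat x$ on $\hat\Gamma_{Q,k}$. Put $x=\sum_kx^{(k)}$ on $Q$. Then $x$ and $\hat x$ have the same divergence on each block, so $x\in X$. By convexity, (2.1) and (2.6),

$$G_Q(x)\le(L+1)^{r-1}\sum_kG_Q(x^{(k)})\le CL^{r-1}\hat G_Q(\hat x).$$

In (ii), choose for each $Q$ the least $k$ with $G_Q(x)\le\tau_k$. By (2.7), $\|x\|_{Q,k}\le L$. The divergence of $x$ on $\Gamma_Q$ can thus be carried by $\hat\Gamma_{Q,k}$ alone, with $\hat y_k\le2L$. This defines $\hat x\in\hat X$, and

$$\hat G_Q(\hat x)\le2(2L)^r\tau_k\le2(2L)^r\big(2G_Q(x)+\tau_0\big).$$

In both cases we finish by summing over the at most $2^{L/2}$ blocks, using $\tau_0=2^{-L}\Delta$. □

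We enlarge $P$ so that $P\ge16L^2$ and $P\ge48$.

It remains to transfer the linear term. For each $Q$ and $k$, let $\rho_{Q,k}$ and $z_{Q,k}$ be given by Lemma 3.1(b) for the norm $\|\cdot\|_{Q,k}$, and let $\beta_{Q,k}$ be the dual norm of $\rho_{Q,k}$. By (2.6),

$$\langle b,z_{Q,k}\rangle-G(z_{Q,k})\ge\beta_{Q,k}/2-\tau_k. \tag{3.2}$$

Since $\mathcal G\le\tau_L$, it follows that $\beta_{Q,L}\le4\tau_L$. Let $k_Q$ be the least $k$ with $\beta_{Q,k}\le4\tau_k$, and let $\rho$ equal $\rho_{Q,k_Q}$ on each $Q$. There is a vector $\hat b$ such that

$$\langle\hat b,\hat x\rangle=\langle b-\rho,x\rangle\quad\text{whenever }x\text{ and }\hat x\text{ match}. \tag{3.3}$$

Indeed, in the cut case the divergence of $b-\rho$ on $\Gamma_Q$ is supported in $S_Q$. We route it along a spanning forest of $\hat\Gamma_Q$, which connects the same terminals as $\Gamma_Q$ by Lemma 3.1(c). In the cycle case, $b-\rho=\delta v$ on $\Gamma_Q$ for some $v$, and we take $\hat b=\delta v$ on $\hat\Gamma_Q$.

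**Algorithm 3.1.** *Given $G$, $b$ and $\Delta$:*

- *form the local correction $x^{\rm loc}=\sum_{Q:\,k_Q>0}z_{Q,k_Q-1}$;*
- *apply $\lceil\log_2(16P^5)\rceil$ successive reductions to $\hat G-\langle\hat b,\cdot\rangle$ on $\hat X$, starting from $0$ with the bound $2P^2\Delta$, and call the result $\hat x$;*
- *compute a vector $x^{\rm c}$ matching $\hat x$ by Lemma 3.2(i).*

*Return whichever of $0$, $x^{\rm loc}$ and $x^{\rm c}/(512P^6)$ has the largest gain.*

**Proposition 3.1.** *The initial bound used for the coarse problem in Algorithm 3.1 is valid, and the algorithm satisfies Assumption 2.1 with $\kappa=4P^{12}$.*

*Proof.* We shall twice use the following consequence of (2.1), valid for every energy and every $R\ge1$:

$$\text{if }\langle b,x\rangle\ge\Delta/R\text{ and }G(x)\le R\Delta,\text{ then }x/(2R^2)\text{ has gain at least }\Delta/(4R^3). \tag{3.4}$$

*Step 1.* Let $\Theta=\sum_Q\tau_{k_Q}$. By (3.2) and the minimality of $k_Q$,

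$$\langle b,x^{\rm loc}\rangle-G(x^{\rm loc})\ge\tfrac12\big(\Theta-2^{-L/2}\Delta\big). \tag{3.5}$$

In particular, $\Theta\le3\Delta$. By (2.7), $\tau_k\|x\|_{Q,k}^2\le L^2(\tau_k+G_Q(x))$. Hence, for every $x$,

$$|\langle\rho,x\rangle|\le4\sum_Q\tau_{k_Q}\|x\|_{Q,k_Q}\le\sqrt{P\,\Theta\,(\Theta+G(x))}. \tag{3.6}$$

*Step 2.* We bound the largest coarse gain $\hat{\mathcal G}$. Take any $\hat y\in\hat X$, and let $y$ be given by Lemma 3.2(i). The gain of $y/(2P)$ is at most $\Delta$, so

$$\langle b,y\rangle\le2P\Delta+\frac{G(y)}{2P}\le2P\Delta+\tfrac12\hat G(\hat y).$$

By (3.6),

$$|\langle\rho,y\rangle|\le\sqrt P\,\Theta+\tfrac12P^2\Theta+\tfrac12\hat G(\hat y).$$

Together with (3.3), these inequalities give $\hat{\mathcal G}\le2P^2\Delta$. This is the first assertion. It follows that the gain of $\hat x$ is at least $\hat{\mathcal G}-\Delta/(8P^3)$.

*Step 3.* Assume $\mathcal G\ge\Delta/L^2$. If $\Theta>P^{-12}\Delta$, the conclusion follows from (3.5), because $2^{-L/2}\le P^{-12}/2$ for large $L$. So let $\Theta\le P^{-12}\Delta$.

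The vector $x^*$ of largest gain satisfies $\langle b,x^*\rangle=\langle G'(x^*),x^*\rangle\ge2G(x^*)$. Hence $G(x^*)\le\mathcal G\le\Delta$. Also $\langle b,x^*\rangle\ge\mathcal G\ge2\Delta/P$, while $|\langle\rho,x^*\rangle|\le\Delta/P$ by (3.6). From Lemma 3.2(ii), (3.3) and (3.4) we obtain $\hat{\mathcal G}\ge\Delta/(4P^3)$.

Thus the gain of $\hat x$ is at least $\Delta/(8P^3)$. Since the gain of $\hat x/2$ is at most $\hat{\mathcal G}$,

$$\hat G(\hat x)\le\langle\hat b,\hat x\rangle\le2\hat{\mathcal G}+\tfrac12\hat G(\hat x).$$

Therefore $\hat G(\hat x)\le8P^2\Delta$ and $G(x^{\rm c})\le8P^3\Delta$. By (3.3) and (3.6),

$$\langle b,x^{\rm c}\rangle\ge\frac{\Delta}{8P^3}-\frac{3\Delta}{P^4}\ge\frac{\Delta}{16P^3}.$$

We conclude by (3.4) with $R=16P^3$. □

The multilevel method is obtained by recursion. Algorithm 2.1 calls Algorithm 3.1, whose coarse reductions are again performed by Algorithm 2.1, with larger blocks.

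To estimate its cost, let $\Omega\subset\mathbf R^d$, $d\ge2$, be a bounded polyhedral domain. Let $\mathcal T_h$ be a shape-regular, quasi-uniform simplicial mesh of $\Omega$, with mesh size $h$ and $N$ nodes. From now on, $C$ may also depend on $d$, $\Omega$ and the regularity of the mesh.

**Assumption 3.1.** *The vertices of $\Gamma$ are the interior nodes of $\mathcal T_h$ and one additional vertex $o$. Every edge has a position in $\bar\Omega$, at distance at most $h$ from each of its endpoints other than $o$. A ball of radius $h$ contains the positions of at most $C$ edges. Every term of $E$ is a multiple of $x_e^2$ or $|x_e|^r$ for a single edge $e$, and each edge has at most two terms.*

**Theorem 3.1.** *Let Assumption 3.1 hold, let $X$ be the cut or the cycle space of $\Gamma$, and suppose that*

$$\frac12-\frac1r<\frac1d.$$

*For every integer $L\ge C\log N$, a reduction for problem (2.3) can be performed with $NL^C$ operations and failure probability at most $2^{-L/2}$. The constants are independent of the coefficients of $E$ and of $b$, $x_0$ and $\Delta$.*

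*Proof.* Let $H\ge2$ be an integer, to be chosen below. Let $J\ge1$ be minimal such that $\bar\Omega$ lies in a cube of side $H^Jh$. Divide this cube into nested families $\mathcal Q_j$ of cubes of side $H^jh$, $j=0,\ldots,J$.

The given problem has level $0$. In a problem of level $j$, every term is attached to a cube of $\mathcal Q_j$, and the blocks are the cubes of $\mathcal Q_{j+1}$. At level $0$ we attach the terms according to the positions of their edges. The coarse problem (3.1) has level $j+1$, with the terms of $\hat G_Q$ attached to $Q$. At level $J-1$ there is one block and no terminal, so the recursion stops.

The edges of $\hat\Gamma_Q$ join vertices of $\Gamma_Q$. By induction, every vertex other than $o$ of a block $Q$ lies within distance $h$ of $Q$. A terminal other than $o$ therefore lies within distance $h$ of $\partial Q$, and $|S_Q|\le CH^{j(d-1)}$ for $Q\in\mathcal Q_j$. For $j<J$, at most $CNH^{-jd}$ cubes of $\mathcal Q_j$ meet $\bar\Omega$. Thus every problem of level $j$ has size at most

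$$CL^2NH^{-j},$$

and at most $CLH^d$ terms in each block. For $L\ge C\log N$ the size, and with it the numbers of edges and of terms, is at most $2^{L/2}$, as required in Section 2.

Let $W_j$ bound the cost of a reduction at level $j$. By Theorem 2.1 and Proposition 3.1,

$$W_j\le\gamma\big(L^CNH^{-j}+W_{j+1}\big),\qquad W_J=0,\qquad \gamma=L^{C_2}H^{d(1/2-1/r)},$$

where $C$ and $C_2$ do not depend on $H$. Since $d(1/2-1/r)<1$, we can choose $H=L^{C_3}$ such that $\gamma\le H/2$. Then

$$W_0\le\gamma L^CN\sum_{j\ge0}(\gamma/H)^j\le NL^C.$$

Lemma 3.1 is invoked at most $NL^C\le2^{L/2}$ times, with fresh random bits each time. A union bound gives the stated probability. □

## 4 Two-obstacle problems

Let $1<p<\infty$ satisfy (1.1), and put $r=\max(p,\,p/(p-1))$. Then $1/2-1/r=|1/p-1/2|$, so Theorem 3.1 applies.

We first add obstacles to a problem on a graph. Let $\Gamma$ be as in Assumption 3.1. We consider nodal vectors $v$ with $v_o=0$, and the functional

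$$f(v)=\sum_e\varphi_e((\delta v)_e)-\langle g,v\rangle. \tag{4.1}$$

Here $\varphi_e$ if $p\ge2$, or its convex conjugate $\varphi_e^*$ if $p<2$, has the form $A_et^2+A_e'|t|^r$ with $A_e\ge0$ and $A_e'>0$. Let $v^-\le0\le v^+$ be two obstacles. Let $R,Z\ge1$ be such that

$$\|v^\pm\|_\infty\le R,\qquad \|f'(v)\|_\infty\le Z\ \text{ whenever }\|v\|_\infty\le2R.$$

**Proposition 4.1.** *Let $0<\varepsilon<1$. The minimum of (4.1) over $v^-\le v\le v^+$ can be attained up to $\varepsilon$, by a feasible vector, using at most $C\log^3(NRZ/\varepsilon)$ reductions of the kind treated in Theorem 3.1, and $CN$ further operations for each of them.*

The proof follows an exponential penalty path and linearizes only the penalty. The idea of controlling Newton's method for exponentials in the maximum norm is familiar from matrix scaling [9].

*Proof.* Put $\mu=\varepsilon/(9NZR^2)$ and $\Lambda=\ln(256Z/\mu^2)$. For $\eta>0$ and an interior node $i$, define

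$$\Xi_{\eta,i}(t)=4Z\eta\big(e^{(t-v_i^+)/\eta}+e^{(v_i^--t)/\eta}\big)+\tfrac\mu2t^2,\qquad \xi_{\eta,i}=\Xi_{\eta,i}'.$$

We omit $i$ where no confusion can arise. Observe that

$$\xi_\eta'\ge\mu,\qquad|\xi_\eta''|\le\xi_\eta'/\eta. \tag{4.2}$$

Let $v^\eta$ minimize $f(v)+\sum_i\Xi_{\eta,i}(v_i)$, so that $f'(v^\eta)+\xi_\eta(v^\eta)=0$.

*Step 1.* Since the $\varphi_e$ are convex, we have

$$\partial_if(\tilde v)\ge\partial_if(v)\quad\text{if }\tilde v-v\text{ has a nonnegative maximum at }i. \tag{4.3}$$

This gives a comparison principle. Suppose that $f'(v)+\xi(v)=0$ and $f'(\tilde v)+\tilde\xi(\tilde v)=0$, where $\xi$ and $\tilde\xi$ act nodewise and $\tilde\xi$ is strictly increasing. For $s\ge0$,

$$\tilde\xi(v-s)\le\xi(v)\le\tilde\xi(v+s)\quad\text{implies}\quad\|\tilde v-v\|_\infty\le s. \tag{4.4}$$

Indeed, a maximum of $\tilde v-v$ larger than $s$ would give $\tilde\xi(\tilde v_i)\le\xi(v_i)\le\tilde\xi(v_i+s)$, which is impossible. The other sign is symmetric.

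If $v^\eta-v^+$ has a maximum $s>0$ at $i$, then (4.3) gives

$$8Z\sinh(s/\eta)\le\xi_\eta(v_i^\eta)=-\partial_if(v^\eta)\le-\partial_if(v^+)\le Z.$$

Arguing in the same way for $v^-$, we get

$$v^--\eta/8\le v^\eta\le v^++\eta/8. \tag{4.5}$$

*Step 2.* Let $\eta\ge\mu$ and $\eta'=(1-\frac1{128\Lambda})\eta$. We prove that

$$\|v^{\eta'}-v^\eta\|_\infty\le\eta/16. \tag{4.6}$$

Let $t=v_i^{\eta'}$, and let $z$ be either of the exponents $(t-v_i^+)/\eta$ and $(v_i^--t)/\eta$. By (4.5), $z\le1/8$. The difference $|e^{z\eta/\eta'}-e^z|$ is at most $e^z/32$ if $z\ge-\Lambda$, and at most $e^{-\Lambda}$ otherwise. Since $8Ze^{-\Lambda}\le\mu\eta/32$, it follows that

$$|\xi_{\eta'}(t)-\xi_\eta(t)|\le\frac\eta{32}\,\xi_\eta'(t).$$

By (4.2), $|\xi_\eta(t\pm\eta/16)-\xi_\eta(t)|$ is at least this large. Thus (4.6) follows from (4.4).

*Step 3.* Suppose that $\|w-v^\eta\|_\infty\le\eta/4$. Let $\tilde\xi(t)=\xi_\eta(w_i)+\xi_\eta'(w_i)(t-w_i)$ at node $i$, and let $\tilde v$ solve $f'(\tilde v)+\tilde\xi(\tilde v)=0$. By Taylor's formula and (4.2),

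$$|\xi_\eta(v_i^\eta)-\tilde\xi(v_i^\eta)|\le\frac{e^{1/4}\eta}{32}\,\xi_\eta'(w_i)\le\frac\eta{16}\,\xi_\eta'(w_i).$$

Hence $\|\tilde v-v^\eta\|_\infty\le\eta/16$ by (4.4). We compute $\tilde v$ with maximum error $\eta/16$ and take the result as the new $w$. It is within $\eta/8$ of $v^\eta$. If $\eta\ge\mu$, then by (4.6) it is within $3\eta/16\le\eta'/4$ of $v^{\eta'}$, so the step can be repeated with $\eta'$.

By (4.5), we may start with $\eta=8R$ and $w=0$. We stop after the first step made with $\eta\le\mu$, which takes at most $C\Lambda^2$ steps. Let $\bar w$ be the nodewise projection of the last $w$ onto $[v^-,v^+]$. By (4.5), $\|\bar w-v^\eta\|_\infty\le\eta/4$. For every feasible $v$, therefore,

$$f(\bar w)\le f(v^\eta)+\frac{NZ\eta}4\le f(v)+N\Big(8Z\eta+\frac{\mu R^2}2\Big)+\frac{NZ\eta}4\le f(v)+\varepsilon.$$

*Step 4.* It remains to compute $\tilde v$. This vector minimizes

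$$\sum_e\varphi_e((\delta v)_e)+\frac12\sum_iq_iv_i^2-\langle\tilde g,v\rangle, \tag{4.7}$$

where $q_i=\xi_\eta'(w_i)\ge\mu$, and $\tilde g_i=g_i-\xi_\eta(w_i)+q_iw_i$ satisfies $|\tilde g_i|\le e^{C\Lambda}$. We add to $\Gamma$ an edge between each interior node $i$ and $o$, placed at $i$.

If $p\ge2$, then (4.7) is a problem (2.3) on the cut space of the enlarged graph. If $p<2$, we use the Fenchel dual of (4.7), which is to minimize

$$\sum_e\varphi_e^*(x_e)+\sum_i\frac{(\tilde g_i+x_i)^2}{2q_i}\qquad\text{subject to}\quad x_i=-(\delta^Tx)_i.$$

Here $\delta$ refers to the old edges, and $x_i$ is the value on the new edge at $i$. Up to an additive constant, this is a problem (2.3) on the cycle space of the enlarged graph. Its solution gives $\tilde v_i=(\tilde g_i+x_i)/q_i$, and we use the same formula for its approximations.

In both cases Assumption 3.1 holds, and the error at $0$ is at most $\sum_i\tilde g_i^2/(2q_i)\le e^{C\Lambda}$. By strong convexity, an error $\epsilon$ in value yields a vector $v$ with $\mu\|v-\tilde v\|_\infty^2\le2\epsilon$. Since $\eta\ge\mu/2$ throughout, $C\Lambda$ reductions suffice for each step. □

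We now turn to the finite element problem. Let $V_h$ be the space of continuous, piecewise linear functions on $\mathcal T_h$ which vanish on $\partial\Omega$. Given $\psi^-\le\psi^+$, let

$$K=\{v\in V_h:\ \psi^-\le v\le\psi^+\text{ at the interior nodes}\}.$$

We consider

$$u\in K:\quad\langle F'(u),v-u\rangle\ge0\quad\text{for all }v\in K. \tag{4.8}$$

The functional $F:V_h\to\mathbf R$ is differentiable. We assume that there are constants $0<\alpha\le\beta$ and a positive, elementwise constant function $a$ such that, for all $w,v\in V_h$,

$$\alpha\,\mathcal D(w;v)\le D_F(w;v)\le\beta\,\mathcal D(w;v),\qquad \mathcal D(w;v)=\int_\Omega a\,(|\nabla w|+|\nabla v|)^{p-2}|\nabla v|^2. \tag{4.9}$$

The model example is $F(v)=\frac1p\int_\Omega a|\nabla v|^p-\ell(v)$, with any linear functional $\ell$. It satisfies (4.9) with $\alpha$ and $\beta$ depending only on $p$, see [6], [10].

To obtain a problem of the form (4.1), we merge all boundary nodes into $o$. We introduce one edge of $\Gamma$ for each pair $(T,e)$, where $T\in\mathcal T_h$ and $e$ is an edge of $T$ with at least one interior endpoint. This edge is placed at the barycenter of $T$. For $s\ge0$, let

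$$\phi_s(t)=s^{p-2}t^2+|t|^p\quad(p\ge2),\qquad \phi_s^*(t)=s^{2-p}t^2+|t|^r\quad(p<2).$$

In both cases $\phi_s(t)$ is comparable with $(s+|t|)^{p-2}t^2$. Moreover, $\phi_s(\vartheta t)\le\vartheta^{\bar p}\phi_s(t)$ for $0\le\vartheta\le1$, where $\bar p=\min(p,2)$. We put

$$E_w(v)=\sum_{(T,e)}a|_T\,|T|\;\phi_{|\nabla w|_T}\big((\delta v)_e/h\big).$$

On each $T$, $|\nabla v|$ is comparable with $\max_e|(\delta v)_e|/h$. Hence there are $0<c_1\le c_2$, independent of $h$, $a$ and $w$, such that

$$c_1E_w(v)\le D_F(w;v)\le c_2E_w(v). \tag{4.10}$$

We set $\vartheta=(c_1/c_2)^{1/(\bar p-1)}$.

**Algorithm 4.1.** *Choose $u^0\in K$ and $0<\varepsilon<1$. Given $u^n\in K$, use Proposition 4.1 and Theorem 3.1 to find $v^n\in K-u^n$ which minimizes*

$$f_n(v)=\langle F'(u^n),v\rangle+c_2E_{u^n}(v)$$

*over $K-u^n$ up to an error $\vartheta\varepsilon$. Put $u^{n+1}=u^n+v^n$.*

**Theorem 4.1.** *Let $d\ge2$, and let $1<p<\infty$ satisfy $|1/p-1/2|<1/d$. Let $\mathcal T_h$ be shape-regular and quasi-uniform, with $N$ nodes, and let $F$ satisfy (4.9). Let $M\ge2$ be an upper bound for $N$, $a$, $|\psi^\pm|$ and the moduli of the nodal components of $F'(w)$, $w\in K$. Put $n_*=\lceil\vartheta^{-1}\ln(2M^3/\varepsilon)\rceil$.*

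*Then, for every $u^0\in K$, the following holds with probability at least $1-1/M$. The iterates of Algorithm 4.1 lie in $K$ and satisfy*

$$F(u^n)-F(u)\le(1-\vartheta)^n\big(F(u^0)-F(u)\big)+\varepsilon,\qquad 0\le n\le n_*. \tag{4.11}$$

*Each iteration uses one evaluation of $F'$ and at most $CN\log^C(M/\varepsilon)$ other operations. In particular, $F(u^{n_*})-F(u)\le2\varepsilon$ is reached with at most $C\log(M/\varepsilon)$ evaluations of $F'$ and*

$$CN\log^C(M/\varepsilon)$$

*other operations. The constants $\vartheta\in(0,1]$ and $C$ depend only on $p$, $d$, $\Omega$, $\alpha$, $\beta$ and the regularity of the mesh.*

*Proof.* Let $y=u-u^n$, so that $\vartheta y\in K-u^n$. By (4.10) and the choice of $\vartheta$,

$$\begin{aligned}F(u^{n+1})-F(u^n)&\le f_n(v^n)\le f_n(\vartheta y)+\vartheta\varepsilon\\ &\le\vartheta\big(\langle F'(u^n),y\rangle+c_1E_{u^n}(y)\big)+\vartheta\varepsilon\le\vartheta\big(F(u)-F(u^n)\big)+\vartheta\varepsilon.\end{aligned}$$

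This proves (4.11). By convexity, $F(u^0)-F(u)\le\langle F'(u^0),u^0-u\rangle\le2M^3$, which gives the estimate for $n=n_*$.

The functional $f_n$ has the form (4.1), with obstacles $v^\pm=\psi^\pm-u^n$, and we may take $R=2M$. We have $h^{-1}\le CM$ and $|\nabla u^n|\le CM^2$. Also,

$$|\phi_s'(t)|\le2s^{p-2}|t|+p|t|^{p-1}\quad(p\ge2),\qquad|\phi_s'(t)|\le|t|^{p-1}\quad(p<2).$$

We may therefore take $Z=M^C$. By Proposition 4.1, an iteration needs at most $C\log^3(M/\varepsilon)$ reductions.

We apply Theorem 3.1 with $L$ a sufficiently large multiple of $\log(M/\varepsilon)$. This gives the operation count. The probability that some reduction fails is at most $C\log^4(M/\varepsilon)\,2^{-L/2}\le1/M$. □

**Remark 4.1.** 1) For the model example, an evaluation of $F'$ costs $O(N)$ operations, and $M$ is polynomial in $N$ and in the nodal data. One-obstacle and unconstrained problems are covered by using an a priori bound for $\|u\|_\infty$ in place of a missing obstacle.

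2) By (4.8) and (4.9), $\alpha\,\mathcal D(u;u^n-u)\le F(u^n)-F(u)$. Thus (4.11) also bounds the error in the natural quasi-norm.

We finish by comparing Theorem 4.1 with [3]. For the $p$-Laplacian, the bounds given there for the energy error after $n$ cycles are of order $n^{-1/(p-2)}$ if $p>2$, and $n^{-(p-1)/(2-p)}$ if $p<2$. They guarantee accuracy $\varepsilon$ after a number of cycles which is a power of $1/\varepsilon$, and also a power of $1/h$ when $p<d$. In the range (1.1), Theorem 4.1 replaces both powers by powers of a logarithm, at the price of a more elaborate cycle.

Condition (1.1) is used only once, to obtain $\gamma\le H/2$ in the proof of Theorem 3.1. We do not know whether the same complexity can be achieved in three dimensions for $p\le6/5$ or $p\ge6$.

## 5 Appendix

We prove Lemma 3.1. Consider a graph with $m\le2^{L/2}$ edges and the norm $\|x\|^2=\sum_ec_ex_e^2$, where $c_e>0$. Disconnected graphs are treated by components, and loops are trivial. We use two published results, in a form in which the failure probability is at most $2^{-CL}$.

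(A) Kelner, Orecchia, Sidford and Zhu [16]. For a prescribed divergence, one can compute with $mL^C\log(2/\zeta)$ operations a flow having exactly this divergence, and a potential, which approximate the electrical flow and the electrical potential with relative error at most $\zeta$ in the energy norm.

(B) Durfee, Kyng, Peebles, Rao and Sachdeva [14]. Let $\mathcal S$ be the Schur complement of a weighted graph Laplacian onto a vertex set $S$. One can compute with $mL^C$ operations a Laplacian $\hat{\mathcal S}$ on $S$ which has at most $CL|S|$ edges and satisfies $\frac12\mathcal S\le\hat{\mathcal S}\le2\mathcal S$.

Let $Y$ be the cut or the cycle space, and let $\Pi$ be the projection onto $Y$ which is orthogonal for $\|\cdot\|$. By (A), we can compute $y\in Y$ with $\|y-\Pi x\|\le\zeta\|x\|$. For the cut space we use the potential, with conductances $c_e$. For the cycle space we use the flow, with resistances $c_e$, since $x-\Pi x$ is then the electrical flow with the divergence of $x$.

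We claim that we can also compute

$$x'\in x+Y\quad\text{with}\quad\|x'\|\le\tfrac54\operatorname{dist}(x,Y). \tag{5.1}$$

For the cut space, subtract from $x$ the element of $Y$ which agrees with $x$ on a spanning forest of maximum weight. For the cycle space, reroute $x$ onto a spanning forest of minimum weight. In either case the resulting vector $\mathcal Rx\in x+Y$ depends linearly on $x$, and $\mathcal RY=0$. Each entry $(\mathcal Rx)_e$ is zero, or a signed sum of entries $x_{e'}$ with $c_{e'}\ge c_e$, taken over a fundamental cycle or cut. Hence $\|\mathcal Rx\|\le m\|x\|$ for all $x$, and so $\|\mathcal Rx\|\le m\operatorname{dist}(x,Y)$. Subtracting from $\mathcal Rx$ its approximate projection, with $\zeta=1/(4m)$, proves (5.1).

Now take $Y=X_Q^0$. This is either the cycle space of $\Gamma_Q$, or the cut space of $\Gamma_Q$ with its terminals merged.

For (a), we start from any extension, obtained by setting $v=0$ outside $S_Q$ or by routing along a spanning forest, and apply (5.1).

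For (b), we apply (5.1) to $b$, the space $Y^\perp$ and the dual norm. This gives $\rho\in b+Y^\perp$. The vector $x=(\rho_e/c_e)$ represents $b$ on $Y$ in the weighted inner product, and

$$\|x\|=\|\rho\|_*,\qquad\|\Pi x\|=\min_{\rho'\in b+Y^\perp}\|\rho'\|_*\ge\tfrac45\|\rho\|_*.$$

If $\rho=0$, we take $z=0$. Otherwise we normalize an approximate projection of $x$ computed with $\zeta=1/10$. The result $z$ satisfies $\langle b,z\rangle\ge\frac79\|\Pi x\|\ge\frac12\|\rho\|_*$.

For (c), in the cut case we have $[t]^2=\langle\mathcal St,t\rangle$, with conductances $c_e$. In the cycle case we use conductances $1/c_e$. Then $[t]$ is finite exactly on the range of $\mathcal S$, and there $[t]^2=\langle\mathcal S^+t,t\rangle$. In both cases the assertion follows from (B). □
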